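# From Causal to Batch Support Vectors: Convergence of Multi-Pass Adaptive Censoring

Claude

*Autonomous unpublished manuscript*

**Abstract**—Adaptive-censoring recursive least squares (AC-RLS) updates its estimate only when the prediction error reaches a threshold. Berberidis, Kekatos, and Giannakis conjectured that, under repeated passes, the data triggering these updates approach the support vectors of batch support vector regression. This paper settles the conjecture for the truncated quadratic cost on which AC-RLS is built. For every finite dataset and every ordering of each pass, the iterates converge to a batch minimizer, only finitely many censoring decisions contradict the batch solution, and the update frequencies approach the set of Lagrange multipliers. If the support vectors of every multiplier span the parameter space, as they always do with a ridge penalty, the error after $n$ steps is $O(1/n)$. For almost every dataset, the data used in any sufficiently long block of late passes are exactly the batch support vectors. The analysis also yields a result in nonsmooth optimization. On any finite sum of maxima of finitely many smooth $\alpha$-strongly convex functions, the shuffled subgradient method with steps $\mu/n$, $\mu\alpha>1$, is within $O(1/n)$ of the minimizer, with no nondegeneracy assumption. The same holds for shuffled, unprojected Pegasos with its standard steps. General nonsmooth theory gives distances of order $n^{-1/2}$. The constants here depend on the problem, but not on the orderings.

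## I. Introduction

Large regression datasets are redundant, so an estimator can save much of its work by skipping observations that it already predicts well. This principle underlies set-membership filtering [2] and the adaptive censoring (AC) algorithms of Berberidis, Kekatos, and Giannakis [1]. Their AC-LMS and AC-RLS perform a least-mean-squares or recursive least-squares update only when the prediction error reaches a threshold. The guarantees for these methods and their decentralized versions concern fresh data drawn from a linear model [1], [3].

Support vector regression (SVR) also bases its estimate on a subset of the data, the support vectors (SVs) [4]. Whether a datum is an SV depends on the whole dataset, and exact incremental solvers retain past data in order to revise their status [5]. AC-RLS instead decides at once and stores no data. Remark 2 of [1] calls its uncensored data *causal SVs*, and conjectures that they approach the batch SVs when multiple passes are allowed.

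Analyses of incremental Newton-type methods do not answer this question, since they require smooth costs and an accumulated matrix that grows in all directions [6], [7]. The cost of AC-RLS has kinks, and its matrix grows only along regressors that the algorithm itself selects. Its step size can therefore vanish at unrelated speeds in different directions, or not at all.

A related gap exists for first-order methods. On smooth strongly convex sums, visiting each datum once per pass gives distance $O(1/k)$ to the solution after $k$ passes, whereas sampling with replacement generally gives order $k^{-1/2}$ [7], [8]. For nonsmooth strongly convex sums, the general bounds give distance $k^{-1/2}$, up to logarithms, even with shuffling [9], [10]. Yet shuffling is observed to speed up the Pegasos solver for support vector machines (SVMs) [11].

The present work addresses both questions.

1. Multi-pass AC-RLS converges to a minimizer of its truncated quadratic cost on every dataset, and its update frequencies approach the Lagrange multipliers (Proposition 1). No statistical, rank, or uniqueness assumption is made.
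2. Under a spanning condition, the error is $O(1/k)$ and the update counts stay within a constant of $k$ times a multiplier (Proposition 2). For almost every dataset, causal SVs collected over a fixed number of late passes equal the batch SVs (Proposition 3).
3. With suitable steps, the distance bound $O(1/k)$ holds for shuffled subgradient methods on sums of maxima of finitely many smooth strongly convex functions (Proposition 4). It covers Pegasos on every dataset, and AC-LMS under a spanning condition.

Several earlier ideas are close. Frequencies of active pieces are known to recover multipliers in subgradient methods [12], and Pegasos counts over full passes have been used as dual variables [13]. Bounded count errors arise in the perceptron cycling theorem [14] and in herding [15], both in a fixed metric. Accelerated rates for Frank–Wolfe iterations on polytopes are known under strict complementarity [16], [17]. Nonsmooth stochastic approximation has likewise been analyzed by splitting the motion along and across an active manifold [18]. The proofs below combine such a splitting with Novikoff's mistake-bound argument [19], which removes the need for strict complementarity. Proposition 1 needs a different device, an induction over the data ranked by how often they have been used.

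Section II states the problem. Section III treats AC-RLS, and Section IV treats first-order methods. Section V gives examples that delimit the results, and Section VI concludes. Proofs are in the Appendix.

*Notation.* The Euclidean and spectral norms are written $\|\cdot\|$, while $\|z\|_A^2:=z^TAz$ and $\operatorname{dist}$ is Euclidean distance. Symbols $C$ and $c$ denote positive constants that may change from line to line. These constants, and those in $O(\cdot)$, depend on the dataset and the parameters of the algorithm. They never depend on time or on the orderings.

## II. Problem Statement and Preliminaries

### A. Batch Support Vectors

Consider data $(x_i,y_i)\in\mathbb R^p\times\mathbb R$ with thresholds $\tau_i\ge0$, for $i=1,\dots,D$. Define
$$e_i(\theta):=y_i-x_i^T\theta,\qquad q_i(\theta):=\tfrac12\big(e_i^2(\theta)-\tau_i^2\big).$$
Batch SVR with the truncated quadratic cost of [1] is the convex problem
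$$F^*:=\min_\theta F(\theta),\qquad F:=\sum_{i=1}^Df_i,\qquad f_i:=\max\{0,q_i\}.\tag{1}$$
A minimizer exists, because $F$ is coercive on the span of the regressors and constant along its orthogonal complement. It need not be unique. A ridge penalty $\lambda\|\theta\|^2/2$ is included by appending $p$ data with zero responses and thresholds, whose regressors are $\sqrt\lambda$ times the canonical vectors.

Datum $i$ is *inside*, *on*, or *outside* the tube at $\theta$ according as $|e_i(\theta)|$ is smaller than, equal to, or larger than $\tau_i$. Given a minimizer $\theta^*$, a *multiplier* is a vector $w\in[0,1]^D$ with
$$\sum_iw_ie_i(\theta^*)x_i=0,\qquad w_i=\begin{cases}0,&i\text{ inside the tube at }\theta^*,\\1,&i\text{ outside the tube at }\theta^*,\text{ or }\tau_i=0.\end{cases}\tag{2}$$
The set $\mathcal W$ of multipliers is a polytope, nonempty since $0\in\partial F(\theta^*)$. It does not depend on the choice of $\theta^*$. Indeed, for $w\in[0,1]^D$ with $w_i=1$ whenever $\tau_i=0$, conditions (2) say that both inequalities in
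$$\min_\theta\sum_iw_iq_i(\theta)\le\sum_iw_iq_i(\theta^*)\le F^*$$
are equalities. The *batch SVs* of a multiplier $w$ are the data with $w_i>0$.

### B. Multi-Pass Censoring

Pass $k$ consists of steps $n=(k-1)D+1,\dots,kD$, whose indices $i_n$ form a permutation of $\{1,\dots,D\}$. The permutation may be fixed, redrawn at random, or chosen adversarially in each pass.

**Algorithm 1** (Multi-pass AC-RLS). Set $\theta_0=0$ and $A_0=\epsilon I$, with $\epsilon>0$. At step $n$, with $i=i_n$, set $s_n=1$ if $|e_i(\theta_{n-1})|\ge\tau_i$, and $s_n=0$ otherwise. Then update
$$A_n=A_{n-1}+s_nx_ix_i^T,\qquad\theta_n=\theta_{n-1}+s_nA_n^{-1}x_i\,e_i(\theta_{n-1}).\tag{3}$$

This is the recursion of [1], which propagates the matrix $nA_n^{-1}$. Datum $i_n$ is *used*, or is a causal SV, if $s_n=1$. Otherwise it is *censored*. Let $N_i(n)$ count the uses of datum $i$ up to step $n$, and let $N^k$ be the vector of counts after $k$ passes. The counts serve only the analysis. As for ordinary RLS,
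$$\theta_n=\arg\min_\theta\ \epsilon\|\theta\|^2+\sum_iN_i(n)\,e_i^2(\theta).\tag{4}$$

## III. Support Vector Regression with AC-RLS

### A. Convergence on Arbitrary Data

Call a decision *wrong* if it uses a datum that is inside the tube at some minimizer of (1), or censors a datum that is outside the tube at some minimizer.

**Proposition 1.** *For every dataset, all thresholds $\tau_i\ge0$, every $\epsilon>0$, and every sequence of orderings, Algorithm 1 has the following properties.*

*(i) The iterates $\theta_n$ converge to a minimizer of (1).*

*(ii) The total number of wrong decisions, over all passes, is at most $C$.*

*(iii) For all $k\ge1$, $\operatorname{dist}(N^k/k,\mathcal W)\le C\sqrt{\log(2k)/k}$.*

Part (iii) identifies the fraction of passes in which a datum is a causal SV with its batch multiplier, asymptotically. AC-RLS thus solves the primal and dual problems together, with $O(p^2)$ memory and no step size to tune.

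An energy argument controls the residuals of data used much more than $\log k$ times. The difficulty lies with data used infinitely often but more rarely than that. The proof treats the more frequently used data as equality constraints, repeats the energy argument in the remaining subspace, and proceeds by induction.

### B. Exact Rate and Recovery of the Support Vectors

Section V-B shows that no rate can be attached to Proposition 1(i) in general. A rate follows from the spanning condition
$$\sum_iw_ix_ix_i^T\succ0\quad\text{for every }w\in\mathcal W.\tag{5}$$
With a ridge penalty, (5) holds for every dataset.

**Proposition 2.** *Under (5), problem (1) has a unique minimizer $\theta^*$. For every sequence of orderings, all $n\ge1$, and all $0\le k<l$, Algorithm 1 satisfies*
$$\|\theta_n-\theta^*\|\le\frac Cn,\qquad\operatorname{dist}\big(N^l-N^k,\,(l-k)\mathcal W\big)\le C.\tag{6}$$

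The second bound does not grow with the length of the block. If the multiplier is unique, datum $i$ is used $Kw_i+O(1)$ times in any $K$ consecutive passes. This gives the conjecture as an equality of sets.

**Proposition 3.** *Fix positive thresholds. For Lebesgue-almost every dataset, the multiplier $w$ is unique, and one of the following holds:*

- *$F^*=0$, $w=0$, and Algorithm 1 makes finitely many updates;*
- *$F^*>0$, and (5) and (6) hold.*

*In both cases there is a $K$, independent of the orderings, such that for all sufficiently large $k$ the data used in passes $k+1,\dots,k+K$ are exactly the batch SVs.*

**Remark 1.** The order $1/n$ in (6) is exact whenever a datum with $x_i\ne0$ is outside the tube at $\theta^*$. That datum is used in every late pass. Since $\|A_n\|\le Cn$, each such use moves the iterate by at least $c/n$.

## IV. First-Order Methods and Support Vector Machines

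Censoring selects one of the two pieces of $f_i$ in (1). More generally, let
$$F=\sum_{i=1}^Df_i,\qquad f_i=\max_{j\in\mathcal J_i}q_{ij},\tag{7}$$
where each $\mathcal J_i$ is finite, and each $q_{ij}:\mathbb R^p\to\mathbb R$ is convex with Lipschitz gradient. With passes as in Section II-B and any fixed $\theta_0$, the shuffled subgradient method is
$$\theta_n=\theta_{n-1}-\frac\mu n\nabla q_{i_nj_n}(\theta_{n-1}),\qquad j_n\in\arg\max_jq_{i_nj}(\theta_{n-1}).\tag{8}$$

A piece is *active* if $q_{ij}(\theta^*)=f_i(\theta^*)$. The set $\mathcal W$ now consists of the nonnegative arrays $w$, supported on active pieces, with
$$\sum_jw_{ij}=1\ \text{ for all }i,\qquad\sum_{i,j}w_{ij}\nabla q_{ij}(\theta^*)=0.$$
The array $N^k$ counts the selections of each piece in the first $k$ passes.

Problem (1) has the pieces $0$ and $q_i$ if $\tau_i>0$, and the single piece $q_i$ if $\tau_i=0$. In that case (8) is AC-LMS, and $w_i$ in (2) is the weight of $q_i$.

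**Proposition 4.** *Suppose that one of the following holds for some $\alpha>0$.*

*(a) Every $q_{ij}$ is $\alpha$-strongly convex, and $\mu\alpha>1$.*

*(b) Every $q_{ij}$ equals $\alpha\|\theta\|^2/2$ plus an affine function, and $\mu\alpha=1$.*

*(c) The cost is (1), some multiplier satisfies $D^{-1}\sum_iw_ix_ix_i^T\succeq\alpha I$, and $\mu\alpha>1$.*

*Then the minimizer $\theta^*$ is unique. For every sequence of orderings, every way of breaking ties, all $n\ge1$, and all $1\le k<l$, iteration (8) satisfies*
$$\|\theta_n-\theta^*\|\le\frac Cn,\qquad\operatorname{dist}\big(N^l-N^k,\,(l-k)\mathcal W\big)\le C\Big(1+\log\frac lk\Big).\tag{9}$$
*In case (b), the logarithm can be omitted.*

Multipliers need not be unique, active gradients may be dependent, and strict complementarity may fail.

Case (b), with $f_i=\alpha\|\theta\|^2/2+\max\{0,1-y_ix_i^T\theta\}$, is Pegasos without its optional projection [11]. It also covers ridge-penalized SVR with the usual $\varepsilon$-insensitive cost, quantile regression, and multiclass SVMs. Kernel versions started at zero are included, since their iterates remain in the finite-dimensional span of the features. An unpenalized offset is not included.

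**Remark 2.** Sampling with replacement is slower in general. In case (b), suppose a vector $v$ is orthogonal to all differences between active gradients at $\theta^*$ of the same datum, but not to all active gradients. Draw the $i_n$ independently and uniformly. Then $\theta_n\to\theta^*$ almost surely by the usual supermartingale argument [20], so eventually only active pieces are selected. From then on, $nv^T(\theta_n-\theta^*)$ has increments $-\mu v^T\nabla q_{i_nj_n}(\theta^*)$. These depend on $i_n$ alone and have zero mean and positive variance. Hence $\sqrt n\,v^T(\theta_n-\theta^*)$ has a nondegenerate Gaussian limit.

**Remark 3.** The constant in (9) must depend on more than curvature and gradient bounds. Take the standard example $D=1$, $F=\max_j\theta(j)+\alpha\|\theta\|^2/2$ [21], with $p=2n$ and $\theta_0=0$. Every coordinate of $\theta^*$ equals $-1/(\alpha p)$, while at least $n$ coordinates of $\theta_n$ vanish. Thus $\|\theta_n-\theta^*\|\ge1/(2\alpha\sqrt n)$. Proposition 4 improves the exponent on each fixed problem, and does not replace the explicit bounds of [9], [10].

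## V. Illustrative Examples

The following examples rule out three stronger readings of the conjecture. All thresholds equal one.

### A. A Single Pass Need Not Reveal the Support Vectors

Let $p=1$, with data $(x_i,y_i)$ equal to $(4,-1)$ and $(1,2)$. Conditions (2) hold at $\theta^*=0$ with the unique multiplier $w=(1/2,1)$. By Proposition 2, the first datum is used in $k/2+O(1)$ of the first $k$ passes. The set of causal SVs of a single pass therefore does not converge. The same is true for all nearby datasets, since $w_1$ stays strictly between zero and one. Blocks of passes are thus necessary in Proposition 3.

### B. Convergence Can Be Arbitrarily Slow

Let $p=2$ and $\epsilon=1$, and take unit vectors $u,v$ with $0<u^Tv<1$. The six regressors are $u,-u,v,v,-v,-v$, and all responses equal one. The unique minimizer is $\theta^*=0$, and (5) fails because $0\in\mathcal W$. A regressor $x$ is censored exactly when $0<x^T\theta<2$.

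Let $U$ and $V$ count the uses of $\pm u$ and $\pm v$, and put $B=[u\ v]$. Then
$$\theta_n=A_n^{-1}\sum_iN_i(n)x_i,\qquad B^TA_n^{-1}B=\big((B^TB)^{-1}+\operatorname{diag}(U,V)\big)^{-1}.$$
All entries of the last matrix lie in $(0,1]$. Starting from $\theta=0$, each of the following passes therefore ends at $\theta=0$:

- the order $v,u,-v,-v,-u,v$, which censors $\pm u$ and uses the other four data;
- the order $u,-u,v,-v,v,-v$, which uses all six.

After the first step of the $m$th pass of the second kind,
$$\|\theta_n\|\ge u^TA_n^{-1}u\ge\frac1{[(B^TB)^{-1}]_{11}+2m-1}.$$
Any number of passes of the first kind can be inserted between those of the second kind. Hence no sequence tending to zero bounds the error for all orderings.

### C. The Batch Cost Must Match the Algorithm

Let $p=1$, $x_i=1$, and $y=(0,0,1,100)$. The $\varepsilon$-insensitive cost $\sum_i\max\{0,|e_i|-1\}$ is minimized at $\theta=1$, where the third datum is inside the tube. Problem (1) is minimized at $\theta=101/4$, where all four data are outside. AC-RLS follows (1), so it need not recover the SVs of the $\varepsilon$-insensitive cost.

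## VI. Concluding Remarks

The conjecture of [1] holds for the truncated quadratic cost. Multi-pass AC-RLS solves the batch problem on every dataset, and its update frequencies recover the multipliers. On almost every dataset, its causal SVs over a block of late passes are exactly the batch SVs. The mechanism behind the rate also shows that shuffled subgradient methods retain the $O(1/n)$ distance bound of the smooth theory on the piecewise smooth problems of Proposition 4.

The constants obtained here are not explicit and may be large. Their growth with $D$ and $p$ for random data remains open, as does the multi-pass behavior of the robust AC-RLS of [1].

## Appendix

Throughout, $\zeta_n:=\theta_n-\theta^*$. Hoffman's bound [22] is used several times: for a fixed feasible system of linear equalities and inequalities, the distance of any point from the solution set is at most a constant times its largest violation.

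### A. Two Least-Squares Lemmas

**Lemma 1** ([23], [24]). *If $Z$ has full column rank, then $\|(Z^TWZ)^{-1}Z^TW\|$ is bounded over all diagonal $W\succeq0$ with $Z^TWZ\succ0$.*

*Proof.* By Cramer's rule and the Cauchy–Binet formula, $(Z^TWZ)^{-1}Z^TWb$ is a convex combination of the vectors $Z_I^{-1}b_I$. Here $Z_I$ ranges over the invertible square submatrices formed by rows of $Z$, and the weights are proportional to $\det(W_I)\det(Z_I)^2$. There are finitely many such submatrices. ∎

Let $Z$ have rows $x_1^T,\dots,x_D^T$, followed by those of $I_p$. With weights $N_1(n),\dots,N_D(n),\epsilon,\dots,\epsilon$, one has $Z^TWZ=A_n$. Lemma 1 then bounds both $\theta_n$ and $N_i(n)A_n^{-1}x_i$. Put $\gamma_n:=1/N_{i_n}(n)$ if $s_n=1$, and $\gamma_n:=0$ otherwise. It follows that
$$\|\theta_n\|\le C,\qquad\|\theta_n-\theta_{n-1}\|\le C\gamma_n,\qquad\sum_{n\le kD}\gamma_n\le D(1+\log k).\tag{10}$$

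Fix any minimizer $\theta^*$ of (1). Constants may depend on it, which is harmless because only finitely many choices will be needed. For $J\subseteq\{1,\dots,D\}$, let
$$L_J:=\{\zeta:x_j^T\zeta=0\text{ for all }j\in J\},$$
and let $\Pi_{J,n}$ be the $A_n$-orthogonal projector onto $L_J$. If the columns of $B$ are an orthonormal basis of $L_J$, then $\Pi_{J,n}=B(B^TZ^TWZB)^{-1}B^TZ^TWZ$. Lemma 1, applied to the finitely many matrices $ZB$, gives $\|\Pi_{J,n}\|\le C$. Since $I-\Pi_{J,n}$ vanishes on $L_J$,
$$\|\zeta-\Pi_{J,n}\zeta\|\le C\operatorname{dist}(\zeta,L_J)\le C\max_{j\in J}|x_j^T\zeta|,\tag{11}$$
where an empty maximum is zero.

The cost in (4) equals $\|\theta-\theta_n\|_{A_n}^2$ plus a constant. Its minimizer over $\theta^*+L_J$ is therefore $\theta_{J,n}:=\theta^*+\Pi_{J,n}\zeta_n$. Define
$$V_{J,n}:=\tfrac12\|\Pi_{J,n}\zeta_n\|_{A_n}^2.$$
The next lemma applies the standard RLS energy identity (see, e.g., [25]) within $L_J$.

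**Lemma 2.** *If $s_n=0$ or $i_n\in J$, then $\theta_{J,n}=\theta_{J,n-1}$ and $V_{J,n}=V_{J,n-1}$. If $s_n=1$ and $i=i_n$, then*
$$V_{J,n}-V_{J,n-1}\le q_i(\theta^*)-q_i(\theta_{J,n-1})+C\gamma_n.\tag{12}$$

*Proof.* In the first case, the cost in (4) changes by a constant on $\theta^*+L_J$, and the norm on $L_J$ is unchanged.

For (12), the case $L_J=\{0\}$ is trivial. Otherwise put
$$G=B^TA_nB,\quad\tilde x=B^Tx_i,\quad\beta=B^T(\theta_{J,n-1}-\theta^*),\quad\tilde e=e_i(\theta_{J,n-1}).$$
The new constrained minimizer has coordinates $\beta+G^{-1}\tilde x\tilde e$. Expanding its squared norm gives
$$2(V_{J,n}-V_{J,n-1})=(\tilde x^T\beta)^2+2\tilde e\,\tilde x^T\beta+\tilde e^2\tilde x^TG^{-1}\tilde x.$$
Because $\tilde e+\tilde x^T\beta=e_i(\theta^*)$, the first two terms sum to $e_i^2(\theta^*)-\tilde e^2$. Finally, $|\tilde e|\le C$, and $G\succeq N_i(n)\tilde x\tilde x^T$ gives $\tilde x^TG^{-1}\tilde x\le\gamma_n$. ∎

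### B. Proof of Proposition 1

*Step 1: An energy bound.* Write $V_n:=V_{\emptyset,n}$ and $i=i_n$. The censoring rule gives $s_nq_i(\theta_{n-1})=f_i(\theta_{n-1})$. Let
$$\omega_n:=f_i(\theta^*)-s_nq_i(\theta^*).$$
This equals $|q_i(\theta^*)|$ if step $n$ uses a datum inside the tube at $\theta^*$ or censors one outside it. It equals zero otherwise. Lemma 2 yields
$$V_n-V_{n-1}+\omega_n\le f_i(\theta^*)-f_i(\theta_{n-1})+C\gamma_n.$$

Sum over one pass, and replace each $\theta_{n-1}$ by the iterate $\bar\theta$ at the start of that pass. The $f_i$ are Lipschitz on bounded sets, so by (10) the replacement costs at most $C\sum\gamma_n$, summed over the pass. What remains is $F^*-F(\bar\theta)\le0$. An incomplete pass contributes at most $C$. Hence
$$V_n+\sum_{m\le n}\omega_m\le C\log(2k)\qquad\text{for all }n\le kD.\tag{13}$$
In particular, $N_i^k\le C\log(2k)$ for data inside the tube at $\theta^*$, and $N_i^k\ge k-C\log(2k)$ for data outside.

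*Step 2: Frequencies.* The normal equations of (4) give
$$z_k:=A_{kD}\zeta_{kD}=\sum_iN_i^ke_i(\theta^*)x_i-\epsilon\theta^*.\tag{14}$$
By (13),
$$\|z_k\|^2\le2\|A_{kD}\|V_{kD}\le Ck\log(2k).\tag{15}$$
Data with $\tau_i=0$ are always used. Thus $N^k/k\in[0,1]^D$ violates (2) by at most $C\sqrt{\log(2k)/k}$. Hoffman's bound proves (iii).

*Step 3: Each residual is controlled by its own count.* Let $R_i(n)$ be the number of data whose count at time $n$ strictly exceeds $N_i(n)$. Define
$$\rho_r(M):=\sup\big\{|x_i^T\zeta_n|:\ N_i(n)\ge M,\ R_i(n)<r\big\},$$
where the supremum runs over all orderings, data, and times, and $\rho_0:=0$. These quantities are bounded and nonincreasing in $M$. The claim is that, for all $M$ above a constant,
$$\rho_{r+1}(M)\le C\sqrt{\rho_r(M)+\frac{\log M}M}.\tag{16}$$

The right side is nonincreasing for $M\ge3$. It therefore suffices to bound $|x_i^T\zeta_t|$ when $N_i(t)=M$ and at most $r$ counts exceed $M$ at time $t$. Set $t_0:=2MD$ and $\rho:=\rho_r(M)$.

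If $t\le t_0$, then $M(x_i^T\zeta_t)^2\le2V_t\le C\log M$, as required.

Suppose $t>t_0$. For $t_0\le n\le t$, let $J_n:=\{j:N_j(n)>M\}$. These sets increase with $n$ and have at most $r$ elements. Every $j\in J_n$ thus has $R_j(n)<r$, so that $|x_j^T\zeta_n|\le\rho$. By (11),
$$\|\theta_n-\theta_{J_n,n}\|\le C\rho.\tag{17}$$
For large $M$, Step 1 shows that $J_{t_0}$ contains every datum outside the tube at $\theta^*$, because $2M-C\log(4M)>M$.

Consider $\tilde V_n:=V_{J_n,n}$. Projection onto a smaller subspace cannot increase the norm, so
$$\tilde V_{t_0}\le V_{t_0}\le C\log M,\qquad\tilde V_n\le V_{J_{n-1},n}.$$
By Lemma 2, $\tilde V_n$ can exceed $\tilde V_{n-1}$ only when a datum $j\notin J_{n-1}$ is used. At such a step, $q_j(\theta^*)\le0\le q_j(\theta_{n-1})$. Inequalities (12) and (17) then give
$$\tilde V_n-\tilde V_{n-1}\le C\rho+\frac C{N_j(n)}.$$
Each datum accounts for at most $M+1$ such steps, with distinct values $N_j(n)\le M+1$. Therefore $\tilde V_t\le C\log M+CM\rho$. Since $A_t\succeq Mx_ix_i^T$, another use of (17) gives
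$$|x_i^T\zeta_t|\le\sqrt{2\tilde V_t/M}+C\rho.$$
As $\rho$ is bounded, this proves (16).

Induction on $r$ shows that $\rho_D(M)\to0$ as $M\to\infty$. Since $R_i(n)<D$ always,
$$|x_i^T\zeta_n|\le\rho_D\big(N_i(n)\big)\qquad\text{for all }i,n.\tag{18}$$

*Step 4: Wrong decisions.* If a datum inside the tube at $\theta^*$ is used at step $n$, then
$$|x_i^T\zeta_{n-1}|\ge\tau_i-|e_i(\theta^*)|>0.$$
By (18), $N_i(n-1)\le C$, so this datum is used at most $C$ times in all.

A datum outside the tube has $N_i^k\ge k-C\log(2k)$. By (18), it is outside the tube at $\theta_n$ after at most $C$ passes, and is never censored again. Choosing a suitable minimizer for each datum proves (ii).

*Step 5: Convergence.* Let $J$ be the set of data used infinitely often. By (18) and (11), $\theta_n-\theta_{J,n}\to0$. By Lemma 2, $\theta_{J,n}$ is eventually constant. Hence $\theta_n$ converges to some $\theta_\infty\in\theta^*+L_J$.

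For $j\in J$, one has $f_j(\theta_\infty)=f_j(\theta^*)$. Every other datum is censored in all late passes, so $f_j(\theta_\infty)=0\le f_j(\theta^*)$. Thus $F(\theta_\infty)\le F^*$, which proves (i). ∎

### C. A Boundedness Lemma

Propositions 2 and 4 both reduce to the boundedness of a rescaled error. Use the notation of Section IV, with $j$ now ranging over active pieces only, and put $a_{ij}:=\nabla q_{ij}(\theta^*)$.

Call a piece *essential* if some multiplier gives it positive weight. By averaging, choose $\bar w\in\mathcal W$ positive on all essential pieces. Define
$$b_{ij}:=a_{ij}-\sum_l\bar w_{il}a_{il},\qquad\mathcal K:=\{\xi:b_{ij}^T\xi\le0\text{ for all }i,j\}.$$
Let $P$ be the orthogonal projector onto the orthogonal complement of the span of the essential $b_{ij}$.

For any selection $j(i)$ of one piece per datum, $\sum_ia_{ij(i)}=\sum_ib_{ij(i)}$. Moreover, $\sum_j\bar w_{ij}b_{ij}=0$ for each $i$. It follows that $\max_jb_{ij}^T\xi\ge0$ for every $\xi$, and that essential $b_{ij}$ are orthogonal to $\mathcal K$. In particular, $P\xi=\xi$ on $\mathcal K$.

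There is also a vector $\eta\in\mathcal K$ with
$$b_{ij}^T\eta\le-1\quad\text{for every inessential piece.}\tag{19}$$
To see this, suppose some $b_{i_0j_0}$ is orthogonal to $\mathcal K$. Farkas' lemma gives $t\ge0$ with $t_{i_0j_0}\ge1$ and $\sum_{i,j}t_{ij}b_{ij}=0$. For small $\delta>0$, the array
$$w_{ij}=\Big(1-\delta\sum_lt_{il}\Big)\bar w_{ij}+\delta t_{ij}$$
belongs to $\mathcal W$, so the piece is essential. Every inessential $b_{ij}$ is thus negative somewhere on $\mathcal K$. Summing and rescaling the corresponding vectors gives (19).

**Lemma 3.** *For $k\ge k_0$, let $j_k(i)$ be selections of active pieces, and put $g_k:=\sum_ia_{ij_k(i)}$. Let vectors $z_k,r_k$ and symmetric matrices $M_k$ satisfy the following, with $\xi_k:=M_k^{-1}z_k$.*

*(h1) $cI\preceq M_k\preceq CI$ and $\|M_{k+1}-M_k\|\le C/k$.*

*(h2) $z_{k+1}=z_k-g_k+r_k$, with $\|z_k\|\le Ck^{2/3}$ and $\|r_k\|\le C(1+\|z_k\|)/k$.*

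*(h3) $a_{ij_k(i)}^T\xi_k\ge\max_ja_{ij}^T\xi_k-C$ for every $i$.*

*Then $\operatorname{dist}(\xi_k,\mathcal K)$ is bounded. Furthermore, $z_k$ is bounded if either*

*(A) $r_k=0$ and $\|PM_kP-\bar M\|\le Ck^{-1/3}$ for some fixed matrix $\bar M$; or*

*(B) $M_k=I$ and $r_k^Tz_k\le(-c\|z_k\|^2+C\|z_k\|)/k$.*

*The bounds depend only on the $a_{ij}$, on $k_0$, and on the constants in the hypotheses.*

*Proof. Distance from the cone.* Let $d_k:=\min_{\kappa\in\mathcal K}\|\xi_k-\kappa\|_{M_k}$, attained at $\kappa_k$. By (h3) and Hoffman's bound,
$$g_k^T\xi_k\ge\sum_i\max_jb_{ij}^T\xi_k-C\ge cd_k-C.$$
Also $g_k^T\kappa_k\le0$, and $g_k$ is bounded. Therefore
$$\|\xi_k-M_k^{-1}g_k-\kappa_k\|_{M_k}^2\le d_k^2-2cd_k+C.$$
Hypotheses (h1) and (h2) give
$$\xi_{k+1}=\xi_k-M_k^{-1}g_k+O(k^{-1/3}),\qquad\|\cdot\|_{M_{k+1}}\le(1+C/k)\|\cdot\|_{M_k},$$
as well as $d_k\le Ck^{2/3}$. Hence
$$d_{k+1}\le\sqrt{d_k^2-2cd_k+C}+Ck^{-1/3}.$$
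Once $k$ and $d_k$ exceed suitable constants, the right side is at most $d_k$. It never exceeds $d_k+C$. Thus $d_k$ is bounded, and consequently
$$\|\xi_k-P\xi_k\|\le C.\tag{20}$$

*Motion along the cone.* Put $v_k:=Pz_k$ and $h_k:=Pg_k$. Let $\nu_k\le D$ be the number of inessential pieces among the $j_k(i)$. Only these pieces contribute to $h_k=\sum_iPb_{ij_k(i)}$. By (19) and (h3),
$$\|h_k\|\le C\nu_k,\qquad h_k^T\eta\le-\nu_k,\qquad b_{ij_k(i)}^T\xi_k\ge-C.\tag{21}$$

*Case (A).* Let $m_k:=\sum_{l=k_0}^{k-1}\nu_l$. Since $v_{k+1}=v_k-h_k$,
$$\|v_k\|\le C(1+m_k),\qquad\eta^Tv_k\ge m_k-C.\tag{22}$$
By (20), $v_k=PM_kP\xi_k+O(1)$. Together with (h1) and (20), this gives $\|\xi_k\|\le C(1+m_k)$.

The limit $\bar M$ satisfies $cP\preceq\bar M\preceq CP$. Let $H$ be its pseudoinverse. Using $m_k\le Dk$,
$$\|Hv_k-\xi_k\|\le C\big(1+k^{-1/3}m_k\big)\le C\big(1+m_k^{2/3}\big).$$
By (21), it follows that
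$$v_{k+1}^THv_{k+1}-v_k^THv_k=-2h_k^THv_k+h_k^THh_k\le C\nu_k\big(1+m_k^{2/3}\big).$$
Summation yields $\|v_k\|^2\le C(1+m_k^{5/3})$. Comparison with the lower bound in (22) shows that $m_k$ is bounded. So are $\xi_k$ and $z_k$.

*Case (B).* Here $\xi_k=z_k$, so (20) and (21) give $h_k^Tv_k\ge-C\nu_k$. Set $E_k:=\|v_k-R\eta\|^2$. For a sufficiently large constant $R$,
$$\|v_k-R\eta-h_k\|^2\le E_k+(C-2R)\nu_k\le E_k.$$
The vector $v_k-R\eta-h_k$ lies in the range of $P$ and is within $C$ of $z_k$. Also $\|r_k\|\le C$. Adding $Pr_k$ therefore gives
$$E_{k+1}\le E_k+2r_k^Tz_k+C\|r_k\|\le E_k+\frac{-c\|z_k\|^2+C\|z_k\|+C}k.$$
Since $|\sqrt{E_k}-\|z_k\||\le C$, the sequence $E_k$ cannot increase once it exceeds a constant. Its increments are always at most $C$. Hence $E_k$ and $z_k$ are bounded. ∎

### D. Proof of Proposition 2

Every minimizer of $F$ minimizes $\sum_iw_iq_i$ for $w\in\mathcal W$. This function is strictly convex by (5), so $\theta^*$ is unique.

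Take $z_k$ from (14) and $M_k:=A_{kD}/k$, so that $\xi_k=k\zeta_{kD}$. Proposition 1(iii), condition (5), and compactness of $\mathcal W$ give (h1) for $k\ge k_0$, where $k_0$ is a constant. By (13) and (3), every $n$ with $kD\le n\le(k+1)D$ then satisfies
$$\|\zeta_n\|\le C\sqrt{\log(2k)/k},\qquad\|\theta_n-\theta_{kD}\|\le C/k.\tag{23}$$
After enlarging $k_0$, only active pieces are selected. Let $j_k(i)$ be the piece selected for datum $i$ in pass $k+1$, namely $q_i$ if the datum is used and $0$ otherwise. As $\nabla q_i(\theta^*)=-e_i(\theta^*)x_i$, equations (14) and (15) give (h2) with $r_k=0$.

Only data with $|e_i(\theta^*)|=\tau_i>0$ have two active pieces. For them,
$$q_i(\theta^*+\zeta)=\tfrac12(x_i^T\zeta)\big(x_i^T\zeta-2e_i(\theta^*)\big),$$
which has the sign of $\nabla q_i(\theta^*)^T\zeta$ for small $\zeta$. For $k_0$ large enough, the piece selected at step $n$ therefore maximizes $a_{ij}^T\zeta_{n-1}$. By (23), $k\zeta_{n-1}=\xi_k+O(1)$, which proves (h3).

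To verify (A), take $\bar M:=P(\sum_i\bar w_ix_ix_i^T)P$. If $0<\bar w_i<1$, both pieces of datum $i$ are essential. Their vectors $b_{ij}$ differ by $\pm\tau_ix_i$, so $Px_i=0$. If $\bar w_i\in\{0,1\}$, all multipliers share this value, and Proposition 1(iii) gives $|N_i^k/k-\bar w_i|\le Ck^{-1/3}$. Thus (A) holds.

Lemma 3 bounds $z_k$ and $\xi_k$. With (23) and (10), this proves the first bound in (6). For $k_0\le k<l$, equation (14) gives
$$\Big\|\sum_i(N_i^l-N_i^k)e_i(\theta^*)x_i\Big\|=\|z_l-z_k\|\le C.$$
The vector $(N^l-N^k)/(l-k)$ satisfies all the other conditions in (2) exactly. Hoffman's bound proves the second bound in (6). Including the first $k_0$ passes changes only the constant. ∎

### E. Proof of Proposition 3

Outside the zero sets of finitely many nonzero polynomials in the data, two properties hold. Any $p$ or fewer regressors are linearly independent, and no $\theta$ has more than $p$ data on the tube. Assume both.

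The regressors of the data on the tube at $\theta^*$ are then independent, and their residuals are nonzero. Hence (2) determines $w$ uniquely.

If $F^*=0$, this independence allows a small perturbation of $\theta^*$ that puts every datum inside the tube. The perturbed point is also a minimizer. Thus $w=0$, and Proposition 1(ii) bounds the number of updates.

If $F^*>0$, some datum is outside the tube. Then (2) is a nontrivial linear dependence among the regressors of the batch SVs. There are therefore more than $p$ of them, and (5) holds. By (6), a datum with $w_i=0$ is used at most $C$ times. A datum with $w_i>0$ is used in every block of $K$ passes once $Kw_i>C$. Choosing $K$ large enough for all batch SVs completes the proof. ∎

### F. Proof of Proposition 4

*A preliminary rate.* In all three cases,
$$F(\theta)-F^*\ge\tfrac12D\alpha\|\theta-\theta^*\|^2.\tag{24}$$
In (a) and (b), this follows from strong convexity. In (c), it follows from $F\ge\sum_iw_iq_i$. In particular, $\theta^*$ is unique.

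Put $\Delta_k:=\|\zeta_{kD}\|^2$. Gradients grow at most linearly, so throughout pass $k+1$ the iterate stays within $C\sqrt{1+\Delta_k}/k$ of $\theta_{kD}$. At each step of that pass, the subgradient inequality gives
$$\|\zeta_n\|^2\le\|\zeta_{n-1}\|^2-\frac{2\mu}n\big(f_{i_n}(\theta_{n-1})-f_{i_n}(\theta^*)\big)+\frac{C(1+\Delta_k)}{k^2}.$$
In the middle term, replacing $\theta_{n-1}$ by $\theta_{kD}$ and $2\mu/n$ by $2\mu/(kD)$ incurs an error of the same order as the last term. Summing over the pass and using (24),
$$\Delta_{k+1}\le\Big(1-\frac{\mu\alpha}k\Big)\Delta_k+\frac{C(1+\Delta_k)}{k^2}.$$
This first shows that $\Delta_k$ is bounded. Induction then gives $\Delta_k\le C/k$ if $\mu\alpha>1$, and $\Delta_k\le C\log(2k)/k$ if $\mu\alpha=1$. The iterate moves by at most $C/k$ within pass $k+1$. For $k\ge k_0$, only active pieces are selected in that pass; denote them by $j_k(i)$.

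*Reduction to Lemma 3.* Take $M_k:=I$ and $z_k=\xi_k:=kD\zeta_{kD}/\mu$. Iteration (8) reads
$$n\zeta_n=(n-1)\zeta_{n-1}+\zeta_{n-1}-\mu\nabla q_{i_nj_n}(\theta_{n-1}).$$
Hence $z_{k+1}=z_k-g_k+r_k$, where
$$r_k=\sum_{n=kD+1}^{(k+1)D}\Big[\frac{\zeta_{n-1}}\mu-\nabla q_{i_nj_n}(\theta_{n-1})+\nabla q_{i_nj_n}(\theta^*)\Big].\tag{25}$$
Lipschitz continuity of the gradients and the preliminary rate give (h2).

The active pieces of a datum agree at $\theta^*$, and the selected piece is largest at $\theta_{n-1}$. Taylor expansion thus gives, for every active $j$,
$$(a_{i_nj_n}-a_{i_nj})^T\zeta_{n-1}\ge-C\|\zeta_{n-1}\|^2.$$
In (a) and (c), the right side is at least $-C/k$. In (b), it can be replaced by zero, because the pieces differ by affine functions. Since $\zeta_{n-1}=\zeta_{kD}+O(1/k)$, hypothesis (h3) follows.

*Case (b).* Every bracket in (25) vanishes, so (A) holds with $\bar M=P$.

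*Case (a).* Write $\zeta:=\zeta_{kD}$. Replacing each $\theta_{n-1}$ in (25) by $\theta_{kD}$ changes $r_k$ by $O(1/k)$. Strong convexity then gives
$$r_k^T\zeta\le-D\Big(\alpha-\frac1\mu\Big)\|\zeta\|^2+\frac Ck\|\zeta\|.\tag{26}$$
Multiplication by $kD/\mu$ yields (B), with $c=\mu\alpha-1$.

*Case (c).* The same replacement gives
$$r_k^T\zeta\le\frac D\mu\|\zeta\|^2-\sum_{i\text{ used in pass }k+1}(x_i^T\zeta)^2+\frac Ck\|\zeta\|.$$
Suppose a datum with $w_i>0$ is censored in this pass. Then $\tau_i>0$, and both of its pieces are active. Label its zero piece by $0$ and its quadratic piece by $1$.

The first conclusion of Lemma 3, which uses only (h1)–(h3), gives $\operatorname{dist}(\xi_k,\mathcal K)\le C$. The quadratic piece is essential, so $|b_{i1}^T\xi_k|\le C$. For the zero piece, the distance bound gives $b_{i0}^T\xi_k\le C$, and (h3) gives $b_{i0}^T\xi_k\ge-C$. Since $b_{i1}-b_{i0}=\pm\tau_ix_i$, it follows that $|x_i^T\zeta|\le C/k$. Consequently,
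$$\sum_{i\text{ used in pass }k+1}(x_i^T\zeta)^2\ge\sum_iw_i(x_i^T\zeta)^2-\frac Ck\|\zeta\|\ge D\alpha\|\zeta\|^2-\frac Ck\|\zeta\|.$$
Thus (26) holds again, and so does (B).

*Conclusion.* Lemma 3 bounds $z_k$ in every case, which proves the first bound in (9). It also gives $\|r_k\|\le C/k$. For $k_0\le k<l$,
$$\Big\|\sum_{i,j}(N_{ij}^l-N_{ij}^k)a_{ij}\Big\|=\Big\|z_k-z_l+\sum_{m=k}^{l-1}r_m\Big\|\le C\Big(1+\log\frac lk\Big),$$
with no logarithm in case (b). The array $(N^l-N^k)/(l-k)$ satisfies all the other conditions defining $\mathcal W$. Hoffman's bound gives the second bound in (9), and the first $k_0$ passes change only the constant. ∎
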